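# Minimax theory of hazard rate estimation with feedback: the exact limits of adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract** A hazard rate is estimated on a fixed interval from $n$ right-censored lifetimes. It may be random and may react to the failures already observed. Its paths lie in a Sobolev class of integer order with a bounded coefficient of difficulty, and censoring has a smooth deterministic hazard rate. The results are as follows: (i) A necessary and sufficient condition is found for a collection of asymptotic MISE bounds, prescribed for all Sobolev radii with and without feedback, to be met by one estimator. (ii) Bounds that can be met for each order separately can be met for all orders together, without knowledge of the censoring. (iii) The smallest constant that is valid under feedback for all radii is given by a variational formula, and it is attained. (iv) For order one this constant lies between 0.505 and 0.55, whereas Pinsker's constant is 0.424. Every estimator that is sharp minimax without feedback has a constant of at least 0.575.

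**Keywords** Adaptation · Coefficient of difficulty · Counting process · Feedback · MISE · Sharp minimax

## 1 Introduction

Suppose that $n$ individuals are followed over the interval $[0,1]$. Let $N(t)$ and $N^c(t)$ count failures and censorings, with no common jumps, and let $Y(t):=n-N(t-)-N^c(t-)$ be the number at risk. The *hazard rate* $h$ and the censoring rate $\lambda$ are defined by the requirement that

$$N(t)-\int_0^tY(y)h(y)\,dy\quad\text{and}\quad N^c(t)-\int_0^tY(y)\lambda(y)\,dy \tag{1}$$

are martingales in a filtration $(\mathcal F_t)$. Throughout, $\lambda\ge0$ is a deterministic infinitely differentiable function, and only $(N,N^c)$ is observed.

A deterministic $h$ gives the usual sample of independent lifetimes. Definition (1), in the framework of Aalen (1978), also allows $h$ to depend on the past. A failed component shifts its load to the survivors, a default provokes further defaults, and a run of deaths prompts an intervention. We call such dependence *feedback*. The Nelson–Aalen estimator $\hat\Lambda(t):=\int_0^tY^{-1}dN$ is still, while somebody is at risk, the cumulative hazard plus a martingale. However, the bias of a smoother is now correlated with its noise, and the law of the data no longer determines the law of $h$.

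The aim of this paper is to: (i) describe all bounds on the mean integrated squared error (MISE) that one estimator can guarantee over an array of Sobolev classes, with and without feedback; (ii) construct estimators that meet these bounds; (iii) find the constant that replaces Pinsker's when the class is unknown and feedback is possible.

Without feedback the answer is known. Pinsker (1980) found the sharp constant for a signal in white noise, and Efromovich and Pinsker (1984) showed that it is attained without knowledge of the class. Efromovich (2016), which is our starting point, developed this theory for the hazard rate, and Efromovich (2024) treated conditional hazard rates under censoring. In these papers the estimand does not react to the noise, and adaptation costs nothing.

Several of our ingredients come from other fields. Minimax smoothing with uncertain spectra is studied by Poor (1982). Disturbances that depend causally on a white noise appear in robust control (Zhou et al. 1994). The representation of a signal as a causal filter of the noise plus an independent Gaussian process is taken from the theory of feedback capacity (Cover and Pombra 1989; Kim 2010). Stochastic realization theory explains how different linear systems produce the same observed process (Lindquist and Picci 2015). We know of no published description of the risks attainable by an adaptive estimator in such a model.

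Efromovich (2016) presents minimax estimation as a game of three players. A dealer selects a function class, nature selects a hazard rate from it, and the statistician, who is not told the class, tries to do as well as the dealer. We keep the players and let nature watch the data while it plays.

A *strategy* of nature is a filtered probability space, satisfying the usual conditions, that carries $(N,N^c)$ and a continuous adapted $h\ge0$ obeying (1). It may depend on $n$, and the filtration may contain unobserved randomness. The strategy is *passive* if the whole path $h$ is $\mathcal F_0$-measurable. The estimand is the realized path $h$.

*Remark 1* Passive strategies are mixtures of deterministic hazard rates, so they give the classical game. For a general strategy we assume neither linearity, stationarity nor a Markov property.

*Remark 2* Strategies from different classes can generate indistinguishable data and yet call for different estimates. A gain on one class may then have to be paid for on another. For this reason we solve the game by describing a set of risk curves.

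Section 2 gives the lower bound, and Sect. 3 shows that it is the only obstacle to adaptation. Section 4 evaluates the constants for order one. Section 5 is a discussion, and Sect. 6 contains the proofs.

## 2 Lower minimax bounds

For an integer $\alpha\ge1$ and $Q,d>0$, set

$$\mathcal S(\alpha,Q,d):=\Big\{h\in W_2^\alpha[0,1]:\ h\ge0,\ \int_0^1(h^{(\alpha)})^2\le Q,\ \int_0^1h(t)e^{\int_0^t(h+\lambda)}dt\le d\Big\}. \tag{2}$$

The last integral is the coefficient of difficulty. Without censoring it equals $e^{\int_0^1h}-1$. In that case (2) is the first global class of Efromovich (2016), with $d=e^{Q_0}-1$ and without the boundary conditions imposed by the cosine basis.

An estimator $\hat h$ always means a sequence indexed by $n$. Define

$$\mathcal R_j(\hat h;\alpha,Q,d):=\limsup_{n\to\infty}\ (n/d)^{2\alpha/(2\alpha+1)}\sup E\int_0^1(\hat h-h)^2,\qquad j=0,1. \tag{3}$$

For $j=1$ the supremum is over all strategies whose paths lie almost surely in $\mathcal S(\alpha,Q,d)$. For $j=0$ it is over the passive ones. The classical benchmark is $P_\alpha Q^{1/(2\alpha+1)}$, where

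$$P_\alpha:=(2\alpha+1)^{1/(2\alpha+1)}\Big[\frac{\alpha}{\pi(\alpha+1)}\Big]^{2\alpha/(2\alpha+1)}. \tag{4}$$

The lower bound is stated in the frequency domain. Write $s=i\omega$ and $\langle F\rangle:=(2\pi)^{-1}\int_{\mathbb R}F\,d\omega$. Let $H^2$ be the space of transforms $\tilde u(s):=\int e^{-sx}u(x)dx$ of real functions $u\in L_2(0,\infty)$. Its elements extend analytically to $\operatorname{Re}s>0$. We put $(F,G):=\operatorname{Re}\langle F\overline G\rangle$ and $\|F\|^2:=(F,F)$, and use the same symbols for the $L_2$ inner product and norm in the time domain.

A *scenario* of order $\alpha$ is a pair $(U,V)$, where $U\in H^2$ and $V\ge0$ is even and integrable. Set

$$Z:=s^\alpha+U,\qquad D:=|Z|^2+V,\qquad A:=\langle|U|^2+V\rangle. \tag{5}$$

A scenario describes a signal observed in white noise. The $\alpha$th derivative of the signal is the noise passed through the causal filter $U$, plus an independent process with spectral density $V$. The *energy* $A$ is the variance of this derivative, and $D/\omega^{2\alpha}$ is the spectral density of the data. By analyticity $Z\ne0$ almost everywhere.

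A *confounded family* consists of finitely many scenarios $(U_i,V_i)$ with positive energies $A_i$ and a common $D$, together with positive weights $p_i$ that sum to one. Put $j(i):=0$ if $U_i=0$, and $j(i):=1$ otherwise. The *risk* of the family is

$$R:=\Big\langle1-\frac{|\sum_ip_iZ_i|^2}{D}\Big\rangle. \tag{6}$$

**Theorem 1** (Lower bound) *For any $\alpha$, $d$ and $\lambda$, any confounded family of order $\alpha$, and any estimator $\hat h$, which may depend on all of these,*

$$\sum_ip_i\,\mathcal R_{j(i)}(\hat h;\alpha,A_i,d)\ge R. \tag{7}$$

A family with one member bounds the risk of the dealer. Larger families link the risks of one estimator on different classes.

## 3 Efficient and adaptive estimation

A *profile* is a pair $r=(r_0,r_1)$ of nondecreasing left-continuous functions from $[0,\infty)$ to $[0,\infty]$, with $r_0\le r_1$ and $r_1(0)=0$. It prescribes a risk for every radius, without and with feedback. Call it *feasible* for order $\alpha$ if every confounded family of that order satisfies

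$$R\le\sum_ip_i\,r_{j(i)}(A_i). \tag{8}$$

By Theorem 1, a profile that is met by some estimator is feasible. Our main result is the converse, for all orders at once.

**Theorem 2** (Attainable risks) *For each integer $\alpha\ge1$, let $r^\alpha$ be a profile feasible for order $\alpha$. There is an estimator $\hat h$, depending only on the data and these profiles, such that*

$$\mathcal R_j(\hat h;\alpha,Q,d)\le r_j^\alpha(Q)\quad\text{for all }\alpha,\ Q,\ d,\ \lambda\text{ and }j\in\{0,1\}. \tag{9}$$

Let us describe the estimator used for one order. Set

$$\hat d:=n\int_0^1Y^{-2}dN,\qquad J:=\Big\lceil\Big(\frac{n}{\max(\hat d,1/\ln n)}\Big)^{1/(2\alpha+1)}\Big\rceil,\qquad L:=\lceil\ln n\rceil. \tag{10}$$

The statistic $\hat d$ is Efromovich's estimate of the coefficient of difficulty. For a kernel $\kappa$ write $\kappa_J(t):=J\kappa(Jt)$. Let $\chi$ vanish outside $[L/J,1-L/J]$, equal one on $[2L/J,1-2L/J]$, and be linear in between. For finitely many test kernels $e_l$, compute

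$$t_l:=J^{2\alpha}\big\|\chi\cdot\big((e_l^{(\alpha)})_J*d\hat\Lambda\big)\big\|^2. \tag{11}$$

These statistics measure the spectrum $D$. They select from a finite list a kernel $k$ that nearly meets the profile in every scenario compatible with them. The list and the selection rule are constructed in Sect. 6. The estimator is

$$\hat h_\alpha:=\chi^2\,(k_J*d\hat\Lambda)+(1-\chi^2)\,\hat h_{\rm b}. \tag{12}$$

Here $\hat h_{\rm b}$ is the projection of $d\hat\Lambda$ on polynomials of degree less than $\alpha$, on each of the $4L^2$ cells of length $1/(LJ)$ that cover the two boundary strips. If $J\le4L$, put $\hat h_\alpha:=0$. The order is then chosen by the method of Lepski (1991).

The most important profiles are proportional to $Q^{1/(2\alpha+1)}$. Define

$$C_\alpha:=\sup\frac{R}{\sum_ip_iA_i^{1/(2\alpha+1)}}, \tag{13}$$

where the supremum is over confounded families of order $\alpha$.

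**Theorem 3** (Sharp adaptive constant)

*(a) For all $\alpha$, $d$ and $\lambda$, every estimator satisfies*

$$\sup_{Q>0}Q^{-1/(2\alpha+1)}\mathcal R_1(\hat h;\alpha,Q,d)\ge C_\alpha .$$

*One data-driven estimator attains equality for all $\alpha$, $d$ and $\lambda$.*

*(b) We have $P_\alpha\le C_\alpha\le C_\alpha^*:=(2\alpha+1)^{1/(2\alpha+1)}(4/\pi)^{2\alpha/(2\alpha+1)}$. Moreover, the profile $(P_\alpha Q^{1/(2\alpha+1)},\,C_\alpha^*Q^{1/(2\alpha+1)})$ is feasible.*

*(c) The supremum in (13) is unchanged if it is restricted to families with $D=|q(s)|^2$, where $q$ is a real monic polynomial of degree $\alpha$.*

Part (b) and Theorem 2 contain the classical sharp adaptation against passive nature. They also show that it can be combined with a rate-optimal guarantee under feedback.

## 4 Numerical study

For $\alpha=1$ the scenarios that matter can be listed explicitly. All numbers in this section are obtained analytically, and no simulation is used. For a finite symmetric measure $\nu$ on the line, with total mass $|\nu|$, set

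$$\varphi_\nu(s):=\Big[s+\frac12+\int\frac{\nu(dy)}{s-iy}\Big]^{-1},\qquad\operatorname{Re}s>0. \tag{14}$$

**Theorem 4** (Order one)

*(a) With the supremum over finite collections of such measures and of weights,*

$$C_1=\sup\frac{1-\|\sum_ip_i\varphi_{\nu_i}\|^2}{\sum_ip_i(1/4+|\nu_i|)^{1/3}}. \tag{15}$$

*(b) $0.505\le C_1\le0.55$.*

*(c) Fix $d$ and $\lambda$. If $\mathcal R_0(\hat h;1,Q,d)\le P_1Q^{1/3}$ for all $Q$, then $\sup_QQ^{-1/3}\mathcal R_1(\hat h;1,Q,d)\ge0.575$.*

*Remark 3* For comparison, a dealer who knows $\alpha=1$ and $Q$ has under feedback the constant $3^{1/3}[2\sin^3\theta/(3\pi)]^{2/3}$, where $\theta\in(0,\pi/2)$ solves $\tan\theta=\theta+\pi/2$. This is verified at the end of Sect. 6.

**Table 1** The best factor in front of $Q^{1/3}(d/n)^{2/3}$ for $\alpha=1$

| Nature | Estimator | Factor |
|---|---|---|
| Passive | $Q$ known or unknown | $0.4235\ldots$ |
| With feedback | $Q$ known | $0.455\ldots$ |
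| With feedback | $Q$ unknown | $C_1\in[0.505,0.55]$ |
| With feedback | $Q$ unknown, sharp minimax against passive nature | at least $0.575$ |

## 5 Discussion

*Minimax game* Nature may use any causal rule, and the statistician any measurable procedure. Nevertheless, stationary linear Gaussian scenarios determine what can be guaranteed, and a kernel selected from the spectrum of the data delivers it. The reason is that the quadratic statistics of each realized path are close to those of some scenario.

*Adaptive data-driven estimation* The conditions (8) for different orders do not interact, and they involve neither $d$ nor $\lambda$. Thus the order, the coefficient of difficulty and the censoring can be unknown at no cost. Any cost comes from not knowing the radius and not knowing whether feedback is present. By Theorem 4, for order one no estimator is optimal in both games. In particular, an estimator with the efficiency stated for blockwise shrinkage in Efromovich (2016) cannot attain $C_1$.

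*Least favorable hazard rate* For order one, the families in (15) have $D=\omega^2+1$. The data then look like a Brownian motion observed in white noise, although every path of $h$ has a square-integrable derivative.

*Future topics* We have not found a closed form for $C_\alpha$, and for $\alpha\ge2$ we have only the numerical bounds of Theorem 3. The selection rule comes from a compactness argument, which gives no rate for the remainder in (9). A practical version of the estimator remains to be developed.

## 6 Proofs

Generic positive constants are denoted by $c$ and $C$. Standard facts on Hardy spaces are taken from Garnett (1981). The likelihood formula and the innovation theorem for counting processes are taken from Andersen et al. (1993, Chap. II).

Every class (2) is bounded in $W_2^\alpha[0,1]$, because $\int h\le d$. For bounded $h$ and $\lambda$,

$$\mathcal M(t):=n^{-1}Y(t+)\exp\int_0^t(h+\lambda) \tag{16}$$

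is a martingale that starts at one, with jumps and predictable variation at most $C/n$. Bernstein's inequality (Shorack and Wellner 1986, Appendix B) states that a martingale with jumps at most $a$ and predictable variation at most $v$ moves a distance $x$ from its start with probability at most $2\exp\{-x^2/(2v+2ax)\}$. Hence $\Pr(Y(1+)\le cn)\le2e^{-cn}$ for a small $c$.

We use two elementary facts repeatedly. First, the *dilation* $(U,V)\mapsto(\mu^\alpha U(\cdot/\mu),\mu^{2\alpha}V(\cdot/\mu))$ multiplies energies by $\mu^{2\alpha+1}$ and the risk of a family by $\mu$. Second, with $Z_\bullet:=\sum_ip_iZ_i$ and any complex $\Gamma$,

$$\sum_ip_i\big(|1-\Gamma Z_i|^2+|\Gamma|^2V_i\big)=1-|Z_\bullet|^2/D+D\,\big|\Gamma-\overline{Z_\bullet}/D\big|^2 . \tag{17}$$

### Proof of Theorem 1

**Step 1. Reduction to regular families.** Call a family regular if $U_i/s^\alpha\in H^2$ and $V_i/\omega^{2\alpha}$ is integrable for all $i$. Given any family, set

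$$m_\delta(s):=\big[1-(\delta/(s+\delta))^{\alpha+1}\big]^\alpha,\qquad U_{i\delta}:=m_\delta U_i,\qquad D_{i\delta}:=|s^\alpha+U_{i\delta}|^2+|m_\delta|^2V_i .$$

For each $\delta$ the function $m_\delta/s^\alpha$ is bounded and analytic in the right half-plane. As $\delta\to0$, we have $m_\delta\to1$ boundedly for $\omega\ne0$, and $\|s^\alpha(m_\delta-1)\|\to0$. Therefore $D_{i\delta}-D\to0$ in $L_1$ and almost everywhere.

Put $V_{i\delta}:=\max_lD_{l\delta}-|s^\alpha+U_{i\delta}|^2$. This gives a regular confounded family with the same indices $j(i)$. Its energies converge to $A_i$, and by Fatou's lemma the lower limit of its risk is at least $R$.

After a dilation with $\mu<1$ close to one, it thus suffices to prove $\sum_ip_i\mathcal R_{j(i)}(\hat h;\alpha,Q_i,d)\ge R$ for a regular family and arbitrary $Q_i>A_i$.

Choose a constant $h_0>0$ such that $\sigma^2(t):=h_0\exp\int_0^t(h_0+\lambda)$ has integral $d_0<d$. In this proof

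$$J:=(n/d)^{1/(2\alpha+1)},\qquad\epsilon:=(J/n)^{1/2}=d^{-1/2}J^{-\alpha},\qquad x:=Jt\in[0,J].$$

The index $i$ is omitted when one scenario is considered.

**Step 2. The Gaussian model.** Let $b$ and $a$ have transforms $U/s^\alpha$ and $V^{1/2}/|\omega|^\alpha$. Both lie in $W_2^\alpha(\mathbb R)$, and $b$ vanishes on $(-\infty,0]$. For independent two-sided Brownian motions $w$ and $w'$, put

$$f:=b*dw+a*dw',\qquad d\xi:=f\,dx+dw .$$

The increments of $\xi$ have spectral density $D/\omega^{2\alpha}$, so their law does not depend on $i$.

For $x\ge0$ let $\zeta(x):=(a*dw')(x)+\int_{-\infty}^0b(x-y)dw(y)$. Then

$$f(x)=\zeta(x)+\int_0^xb(x-y)\,\big(d\xi(y)-f(y)dy\big). \tag{18}$$

This Volterra equation has a continuous resolvent bounded by $e^{CJ}$. Its solution is $f=X+g$, where $X$ is linear in $\zeta$ and $g$ is a causal linear functional of $\xi$. The process $z:=\xi-\int g$ satisfies $dz=X\,dx+dw$. It generates the same filtration as $\xi$, because $g(x)=\int_0^xb(x-y)dz(y)$.

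Fix $0\le x\le x_1\le J$. Let $\rho$ be the continuous solution on $[0,x_1]$ of

$$\rho(y)+\int_0^{x_1}\operatorname{Cov}(X(y),X(y'))\rho(y')dy'=\operatorname{Cov}(X(x),X(y)).$$

Put $G:=X(x)-\int_0^{x_1}\rho X$ and $\mathcal L(x,x_1):=g(x)+\int_0^{x_1}\rho\,dz$. Then

$$\operatorname{Cov}(G,X(y))=\rho(y),\qquad f(x)-\mathcal L(x,x_1)=G-\int_0^{x_1}\rho\,dw. \tag{19}$$

The last variable is uncorrelated with $z$ on $[0,x_1]$. Hence $\mathcal L(x,x_1)$ is the conditional mean of $f(x)$ given $\xi$ on $[0,x_1]$, and $\operatorname{Var}G+\|\rho\|^2\le\operatorname{Var}f(x)\le C$.

The functional $\mathcal L(x,x_1)$ is the integral against $d\xi$ of a unique continuous kernel, which is bounded by $e^{CJ}$. The causal functional $\mathcal L(x,x)$ does not depend on $i$. Indeed, for $y<x$ we have $\operatorname{Cov}(f(x),\xi(y))=\partial_x\operatorname{Cov}(\xi(x),\xi(y))$, and this is determined by the law of $\xi$.

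**Step 3. An auxiliary strategy.** Let $\vartheta$ be smooth, with $\vartheta(u)=u$ for $|u|\le\eta$, $|\vartheta|\le2\eta$ and $0\le\vartheta'\le1$. Nature draws $w'$ and the past of $w$, and hence $\zeta$, at time zero. It then sets

$$d\xi(x):=\frac{J}{\epsilon\sigma(t)}\big(d\hat\Lambda(t)-h_0dt\big),\qquad h(t):=h_0+\sigma(t)\vartheta(\epsilon f(x)), \tag{20}$$

where $f=X+g$ solves (18) with this $\xi$. We take $\eta$ so small that $h_0/2\le h\le2h_0$. Given $\zeta$, the intensity is a bounded predictable functional of the data, so the strategy is well defined. It is passive if $U=0$. Its expectation is denoted by $E_i$.

Let $\tau$ be the first $x\le J$ at which $|\epsilon f(x)|\ge\eta$ or $Y(t+)\le cn$, with $\tau:=\infty$ if there is none. Define the martingale

$$dm:=I(x\le\tau)\frac{J}{\epsilon\sigma Y}(dN-Yh\,dt).$$

Its jumps are at most $C\epsilon$. Its predictable variation has density $v:=I(x\le\tau)\,nh/(\sigma^2Y)$ in $x$, and $c\le v\le C$ up to time $\tau$. Up to that time $d\xi=f\,dx+dm$, so $f$ coincides with

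$$f^*(x):=\zeta(x)+\int_0^xb(x-y)\,dm(y).$$

By Bernstein's inequality, all moments of $f^*(x)$ are bounded uniformly in $x$ and $n$. We claim that

$$\Pr(\tau\le J)\le Ce^{-cJ^2},\qquad E(v(x)-1)^2\le C\epsilon^2 . \tag{21}$$

At a fixed $x$, the integral in $f^*$ exceeds $\eta/(4\epsilon)$ in absolute value with probability at most $2e^{-c/\epsilon^2}$. A grid of polynomial size extends this to all $x$, because $b$ is Hölder continuous and the total variation of $m$ is polynomial in $n$. For $\zeta$ we use Gaussian concentration, with $\operatorname{Var}\zeta(x)\le C$ and $E\sup|\zeta|\le CJ^{1/2}$ by Sobolev's inequality. Since $\epsilon^{-2}\ge cJ^2$, the first bound follows. The second follows from it and from the formula $v=(h/h_0)\exp\{\int_0^t(h-h_0)\}/\mathcal M(t-)$, which holds up to $\tau$.

Every variable considered below has moments of each fixed order bounded by $e^{CJ}$. By (21) and the Cauchy–Schwarz inequality, the event $\{\tau\le J\}$ contributes only $O(e^{-cJ^2})$ to these moments. We call such contributions negligible.

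On $\{\tau>J\}$, a linear functional of $\xi$ is a linear functional of $\zeta$ plus the integral of a deterministic function against $dm$. The coefficients are those of the Gaussian model, with $m$ in place of $w$. The two terms are orthogonal, and $Ev=1+O(\epsilon)$. Thus the second moments of $f(x)$ and of linear combinations of the functionals $\mathcal L$ equal their Gaussian values up to a factor $1+O(\epsilon)$ and a negligible term.

**Step 4. Conditional means are nearly linear.** Let $\mathcal D_{x_1}$ be generated by the data up to time $x_1/J$. Given $X$, their likelihood relative to the hazard rate $h_0$ is $\prod(h/h_0)^{dN}\exp\{-\int Y(h-h_0)\}$. For fixed data, $g$ does not depend on $X$. The derivative of the log-likelihood as $X$ moves in the direction $\rho$ is therefore

$$\Psi:=\int_0^{x_1/J}\frac{\epsilon\sigma\,\vartheta'(\epsilon f)\,\rho}{h}\,(dN-Yh\,dt).$$

For fixed $n$, the likelihood and $\Psi$ are bounded. Gaussian integration by parts and the first identity in (19) give $E(G-\Psi\mid\mathcal D_{x_1})=0$. This is the identity behind the van Trees inequality; see Gill and Levit (1995).

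On $\{\tau>J\}$ we have $\Psi=\int\rho v^{-1}dm$ and $f(x)-\mathcal L(x,x_1)=G-\int\rho\,dm$. Hence, up to a negligible term,

$$f(x)-\mathcal L(x,x_1)=G-\Psi+\int_0^{x_1\wedge\tau}\rho\,(v^{-1}-1)\,dm .$$

By (21) and $\|\rho\|\le C$, the last integral has second moment at most $C\epsilon^2$. Consequently, uniformly in $x\le x_1\le J$,

$$E\big[E(f(x)\mid\mathcal D_{x_1})-\mathcal L(x,x_1)\big]^2\le C\epsilon^2 . \tag{22}$$

**Step 5. The strategies are indistinguishable.** In the filtration of the data, $N$ has intensity $Y\bar h$, where $\bar h(t):=E(h(t)\mid\mathcal D_{x-})$. Compare it with the intensity $Yh^\circ$, where

$$h^\circ(t):=h_0+\sigma(t)\vartheta(\epsilon\mathcal L(x,x))$$

is computed from the data strictly before $t$. By Step 2, the law of the data with intensity $Yh^\circ$ is the same for all $i$.

The difference $\vartheta(\epsilon f)-\epsilon f$ is negligible. The same is true with $f$ replaced by its conditional mean, by Jensen's inequality and $|\vartheta(u)-u|\le(|u|-\eta)_+$. Thus (22) gives $E(\bar h-h^\circ)^2\le C\epsilon^4$. The Kullback–Leibler divergence between the two laws of the data is

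$$E\int_0^1Y\big[\bar h\ln(\bar h/h^\circ)-\bar h+h^\circ\big]dt\le Cn\epsilon^4=O(J^{1-2\alpha})\to0 .$$

Hence the total variation distance between the laws of the data under any two of the strategies tends to zero.

**Step 6. The Bayes risk.** Fix $x$. Let $\mathcal L_i$ be $\mathcal L(x,J)$ for the $i$th scenario, and put $\mathcal L_\bullet:=\sum_ip_i\mathcal L_i$. By Step 3, each $\mathcal L_i$ has a bounded second moment under each strategy. For any statistic $\hat f$ bounded by a fixed $T$, Steps 4 and 5 give

$$\begin{aligned}\sum_ip_iE_i(\hat f-f(x))^2&=E_1(\hat f^2-2\hat f\mathcal L_\bullet)+\sum_ip_iE_if^2(x)+o(1)\\&\ge\sum_ip_iE_if^2(x)-E_1\mathcal L_\bullet^2+o(1),\end{aligned}$$

uniformly in $x$ and $\hat f$.

By Step 3, the right side is within $o(1)$ of its Gaussian value. That value is the $p$-average of the mean squared errors of $\mathcal L_\bullet$. Write the transfer function of $\mathcal L_\bullet$ as $1-s^\alpha\Gamma$. The average is then the integral $\langle\cdot\rangle$ of the left side of (17), so it is at least $R$.

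**Step 7. The pathwise constraints.** Put $e(t):=\epsilon\sigma(t)f^*(Jt)$. Extend $m$ to negative times by $w$, so that $f^{*(l)}=b^{(l)}*dm+a^{(l)}*dw'$ for $l\le\alpha$. Then $E\|e^{(l)}\|^2\le CJ^{2l-2\alpha}$. The inequality $\sup|u|^2\le\|u\|^2+2\|u\|\|u'\|$ on $[0,1]$ yields

$$\max_{l<\alpha}\sup_t|e^{(l)}(t)|=O_P(J^{-1/2}).$$

Next we show that $\|e^{(\alpha)}\|^2\to Ad_0/d$ in probability. By Leibniz's rule it suffices to prove that $J^{-1}\int_0^J\sigma^2(x/J)(f^{*(\alpha)})^2dx\to d_0A$. By the $L_2$ isometry we may replace $b^{(\alpha)}$ and $a^{(\alpha)}$ by bounded approximations $b_1$ and $a_1$, supported in $[0,x_0]$ and $[-x_0,x_0]$.

Put $F_1:=b_1*dm$ and $F_2:=a_1*dw'$. The process $F_2$ is stationary, finitely dependent and known at time zero. For $x>x_0$, the conditional mean of $F_1^2+2F_1F_2$ at $x$, given the past at $x-x_0$, is $\|b_1\|^2+O(\epsilon)$ in $L_1$, by (21). After these conditional means are subtracted, the variables have bounded variances and are uncorrelated at distances above $x_0$. Chebyshev's inequality gives the required limit.

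Now let nature follow (20) until $\int_0^t(h^{(\alpha)})^2$ reaches $Q_i$, or a derivative of $\epsilon\sigma(t)f(Jt)$ of order $l<\alpha$ reaches $J^{-1/3}$ in absolute value. From then on it continues $h$ by its Taylor polynomial of degree $\alpha-1$. If it stops at time zero, it takes $h\equiv h_0$.

For large $n$, all paths satisfy $|h-h_0|\le3J^{-1/3}$ and lie in $\mathcal S(\alpha,Q_i,d)$. The probability of stopping tends to zero, and a passive strategy remains passive.

Finally, truncate both $(\hat h-h_0)/(\epsilon\sigma)$ and $(h-h_0)/(\epsilon\sigma)$ at $\pm T$. This does not increase the loss and makes it bounded. Returning to the auxiliary strategies therefore changes its mean by $o(1)$. Truncating $f(x)$ changes it by at most $C/T$ in $L_2$, because its fourth moment is bounded. Apply Step 6 and let $n\to\infty$ and then $T\to\infty$. The $p$-average of the MISEs is at least

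$$\epsilon^2d_0(R+o(1))=(d_0/d)\,(d/n)^{2\alpha/(2\alpha+1)}(R+o(1)).$$

It remains to let $d_0\uparrow d$. □

### Proof of Theorem 2

In Steps 1–4 we fix an order $\alpha$, a number $\epsilon>0$, and a bound $B$ for $\|h^{(\alpha)}\|^2$. We write $r$ for $r^\alpha$.

**Step 1. A compact set of scenarios.** Let $\mathcal X$ consist of the pairs $(U,S)$, where $U\in H^2$ and $S$ is a symmetric measure of mass at most $B$ with $S\ge|U|^2d\omega/(2\pi)$. With the weak topology for $U$ and the vague topology for $S$, this set is convex, compact and metrizable.

Define the cost $r(U,S):=r_j(S(\mathbb R\setminus\{0\}))$, with $j=0$ if $U=0$ and $j=1$ otherwise. It is lower semicontinuous. Define also the data measure

$$\mathsf D:=S+(|Z|^2-|U|^2)\,d\omega/(2\pi),$$

which is affine in $(U,S)$.

Let $e_1,e_2,\ldots$ be real functions in $C_c^\infty$ that are dense in the real Schwartz space. The functions

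$$T_l(U,S):=\int|\tilde e_l|^2d\mathsf D=\|s^\alpha\tilde e_l\|^2+2(s^\alpha\tilde e_l,\tilde e_lU)+\int|\tilde e_l|^2dS$$

are continuous on $\mathcal X$, and together they determine $\mathsf D$.

Let $\gamma_0(x)$ be $I(x>0)x^{\alpha-1}/(\alpha-1)!$ times a function in $C_c^\infty$ that equals one near zero. A *filter* is a real function $\gamma\in\gamma_0+C_c^\infty$. Its kernel is $k:=\delta_0-\gamma^{(\alpha)}\in C_c^\infty$. With $\Gamma:=\tilde\gamma$ and $K:=\tilde k=1-s^\alpha\Gamma$, define

$$\ell(\gamma;U,S):=\|K\|^2-2(K,\Gamma U)+\int|\Gamma|^2dS. \tag{23}$$

This loss is convex in $\gamma$, and it is continuous and affine in $(U,S)$.

We also need the fact that a scenario with $D=\omega^{2\alpha}$ has zero energy. In that case $|Z/s^\alpha|\le1$ on the imaginary axis. The same bound holds in the half-plane, because $s^\alpha$ is outer. Thus $-\operatorname{Re}(U/s^\alpha)$ is nonnegative and harmonic. It is $o(1/x)$ at real $x\to\infty$, so it vanishes by Harnack's inequality. Hence $U=V=0$. It follows that (8) remains true when zero energies are allowed, since both sides then vanish.

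**Step 2. The selection rule.** Fix $\mathsf D$, and let $\mathcal X_{\mathsf D}$ be the compact convex set of pairs with this data measure. We claim that some filter satisfies $\ell(\gamma;\cdot)<r+\epsilon$ on $\mathcal X_{\mathsf D}$.

Let $D/(2\pi)$ be the density of the absolutely continuous part of $\mathsf D$. All measures $S$ in $\mathcal X_{\mathsf D}$ have the same singular part as $\mathsf D$. For a probability measure $p$ on $\mathcal X_{\mathsf D}$, put $Z_\bullet:=s^\alpha+\int U\,dp$. As in (17),

$$\int\ell(\gamma;\cdot)\,dp=\langle1-|Z_\bullet|^2/D\rangle+\int|\Gamma-\Gamma_*|^2d\mathsf D .$$

Here $\Gamma_*:=\overline{Z_\bullet}/D$, except that $\Gamma_*:=0$ on a null set carrying the singular part. The infimum of the last term over filters is zero. Indeed, $\tilde\gamma_0-\Gamma_*\in L_2(\mathsf D)$, and transforms of $C_c^\infty$ functions are dense in $L_2$ of a tempered measure.

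Draw an independent sample from $p$ and delete the singular parts. This gives scenarios with the common spectrum $D$, and the deletion does not increase their costs. Apply (8) with equal weights and let the sample grow. The law of large numbers, in $H^2$ and on the line, together with Fatou's lemma along a subsequence, gives

$$\inf_\gamma\int\ell(\gamma;\cdot)\,dp=\langle1-|Z_\bullet|^2/D\rangle\le\int r\,dp .$$

The minimax theorem of Fan (1953) allows the interchange of infimum and maximum for a real payoff that is convex in $\gamma$ and concave and upper semicontinuous in $p$, with $p$ in a compact convex set. So for every finite $T$,

$$\inf_\gamma\max_{\mathcal X_{\mathsf D}}\big[\ell(\gamma;\cdot)-\min(r,T)\big]=\max_p\Big[\inf_\gamma\int\ell(\gamma;\cdot)dp-\int\min(r,T)dp\Big].$$

As $T\to\infty$, the upper semicontinuous functions of $p$ on the right decrease to a nonpositive limit. By compactness their maxima have a nonpositive limit as well. This proves the claim.

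The sets $\mathcal B_\gamma:=\{\ell(\gamma;\cdot)\ge r+\epsilon\}\subset\mathcal X$ are compact. By the claim, their images in $\mathbb R^{\mathbb N}$ under $(T_1,T_2,\ldots)$ have no common point. The same is then true for a finite list of filters.

By compactness again, there are $l_0$ and $\eta>0$ such that no $\mathbf t\in\mathbb R^{l_0}$ is within $\eta$ of all the listed images in the first $l_0$ coordinates. Let $\gamma_{\mathbf t}$ be the first listed filter whose image is farther than $\eta$ from $\mathbf t$. This rule is measurable, and

$$\max_{l\le l_0}|T_l(U,S)-t_l|\le\eta\quad\Longrightarrow\quad\ell(\gamma_{\mathbf t};U,S)<r(U,S)+\epsilon. \tag{24}$$

Estimator (12) uses the kernel of $\gamma_{\mathbf t}$, with $\mathbf t$ given by (11).

**Step 3. An event of high probability.** Consider a class (2), of order $\alpha$ or higher, on which $\|h^{(\alpha)}\|^2\le B$. The bounds below are uniform over its strategies and over $\lambda$ bounded by a given constant. Put

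$$dM:=I(Y>cn)\,Y^{-1}(dN-Yh\,dt).$$

Rosenthal's inequality for point process martingales (Wood 1999) gives, for predictable $H$ and $q\ge2$,

$$E\Big|\int H\,dM\Big|^q\le C_qE\Big[\Big(n^{-1}\int H^2\Big)^{q/2}+n^{1-q}\int|H|^q\Big]. \tag{25}$$

If $Y(1+)>cn$, then $d\hat\Lambda=h\,dt+dM$ and

$$\hat d=n[M]_1=\int nhY^{-1}dt+\int nY^{-1}dM .$$

By (16), Bernstein's inequality and (25), we have $\hat d\le d+n^{-1/4}$ outside an event whose probability is smaller than any power of $n$.

For the moment let $J$ be a deterministic integer within a factor $\ln n$ of $n^{1/(2\alpha+1)}$. Put $u:=h^{(\alpha)}I_{[0,1]}$ and $m:=J^\alpha M$. For $\kappa,\kappa'\in C_c^\infty$ consider the three variables

$$(\kappa_J*dm,\kappa'_J*dm)-J^{2\alpha+1}[M]_1(\kappa,\kappa'),\qquad\|(1-\chi)(\kappa_J*dm)\|^2,\qquad(\chi u,\kappa_J*dm). \tag{26}$$

The third is considered only if $\kappa$ is supported in $(-\infty,0]$ or the strategy is passive. We show that all three have $L_q$ norms at most $C_qJ^{-1/2}(\ln n)^C$.

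By (25), the integral against $dM$ of a bounded compactly supported kernel at scale $J$ has $L_q$ norm at most $C(J/n)^{1/2}$. This bounds the second variable, which is an integral over a set of length $O(L/J)$.

The first variable is the off-diagonal part of a double integral against $dM\,dM$. It equals $J^{2\alpha}\int H\,dM$, where $H(t)$ is a kernel integral of the type just considered, taken over $[0,t)$. By (25), its $L_q$ norm is at most $CJ^{2\alpha+1/2}/n$.

The third variable equals $J^\alpha\int H\,dM$ with $H(y):=\int\chi(t)u(t)\kappa_J(t-y)dt$. Under the stated condition $H$ is predictable. Moreover $\|H\|\le C$ and $|H|\le CJ^{1/2}$, so the $L_q$ norm is at most $CJ^\alpha n^{-1/2}$.

Write $\check\kappa(x):=\kappa(-x)$. Choose a countable set $\mathcal K\subset C_c^\infty$ that is closed under rational linear combinations, convolution and reflection. Let it contain all $e_l$ and $e_l^{(\alpha)}$, the functions $k$ and $\check\gamma*k$ for the listed filters, and a dense subset of $L_2(-\infty,0)$.

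Use Markov's inequality with a large $q$ and a union bound over $J$, for a finite part of $\mathcal K$ that grows slowly with $n$. We obtain events $\Omega_n$ of probability at least $1-n^{-2}$ on which $Y(1+)>cn$ and $\hat d\le d+n^{-1/4}$. On these events, for any fixed members of $\mathcal K$, the variables (26) tend to zero uniformly at the random $J$ of (10).

We can also arrange that on $\Omega_n$ the integrated squared error of $\hat h_{\rm b}$ over the boundary strips is $o(J^{-2\alpha})$. Its approximation error is at most $B(LJ)^{-2\alpha}$ by Taylor's formula. Its noise consists of $4\alpha L^2$ coefficients, each with $L_q$ norm at most $C_qn^{-1/2}$.

**Step 4. Realized paths converge to scenarios.** Put $r^*:=r_j(Q)$ if the class is $\mathcal S(\alpha,Q,d)$ and strategies of type $j$ are considered. Put $r^*:=0$ if the class has order greater than $\alpha$. We claim that for large $n$,

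$$J^{2\alpha}\|\hat h_\alpha-h\|^2\le r^*+2\epsilon\qquad\text{on }\Omega_n\cap\{\hat d\ge1/\ln n\}. \tag{27}$$

The argument uses limiting spectral measures, in the spirit of Tartar (1990). Suppose that (27) fails along a sequence of sample sizes, strategies and outcomes. Along this sequence $J^{2\alpha+1}[M]_1\to1$, so $\|\kappa_J*dm\|\to\|\kappa\|$ for $\kappa\in\mathcal K$. Define measures $S_n$ by

$$\int F\,dS_n:=\big\langle F(\omega/J)\,|\widetilde{\chi u}|^2\big\rangle .$$

They have mass at most $\|u\|^2$. Pass to a subsequence on which the selected filter $\gamma$ is constant, $S_n\to S$ vaguely, and $(\chi u,\kappa_J*dm)$ converges for every $\kappa\in\mathcal K$.

The last limit is linear in $\kappa$ and bounded by $B^{1/2}\|\kappa\|$. It therefore equals $(U,\tilde\kappa)$, where $U$ is the transform of a real function in $L_2(\mathbb R)$. The third variable in (26) shows that $U\in H^2$, and that $U=0$ for passive strategies.

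Apply the Cauchy–Schwarz inequality to

$$\big((e_l)_J*(\chi u),\,\kappa_J*dm\big)=\big(\chi u,\,(\check e_l*\kappa)_J*dm\big).$$

In the limit we get $|(\tilde e_lU,\tilde\kappa)|^2\le\|\kappa\|^2\int|\tilde e_l|^2dS$. Thus $\|\tilde e_lU\|^2\le\int|\tilde e_l|^2dS$ for all $l$, and by density $(U,S)\in\mathcal X$.

We also have $r(U,S)\le r^*$. For a class of order $\alpha$ this follows from $S(\mathbb R)\le Q$. For a class of higher order, $u$ ranges over a relatively compact subset of $L_2$ and $\|\chi u-u\|\to0$. Then $S$ is concentrated at zero, and the cost vanishes.

On the support of $\chi$, for large $n$,

$$J^\alpha(e_l^{(\alpha)})_J*d\hat\Lambda=(e_l)_J*u+(e_l^{(\alpha)})_J*dm,\qquad J^\alpha(k_J*d\hat\Lambda-h)=k_J*dm-\gamma_J*u .$$

Since $|\chi'|\le J/L$, we have $\|\chi(\gamma_J*u)-\gamma_J*(\chi u)\|\le C/L$, and likewise for $e_l$. By (26), the factor $\chi$ can be dropped from the noise terms. Expanding the squares gives

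$$t_l\to T_l(U,S),\qquad J^{2\alpha}\|\chi(k_J*d\hat\Lambda-h)\|^2\to\ell(\gamma;U,S).$$

By (24), the last limit is at most $r^*+\epsilon$. By convexity,

$$(\hat h_\alpha-h)^2\le\chi^2(k_J*d\hat\Lambda-h)^2+(1-\chi^2)(\hat h_{\rm b}-h)^2 .$$

This contradicts the choice of the sequence and proves (27).

On $\Omega_n\cap\{\hat d<1/\ln n\}$ we have $J^{2\alpha+1}[M]_1\le1+o(1)$. The same error formula and (26) then show that $J^{2\alpha}\|\hat h_\alpha-h\|^2$ is bounded. In this case the loss is $o(n^{-2\alpha/(2\alpha+1)})$.

**Step 5. Selection of the order.** Put $\psi_\alpha:=n^{-\alpha/(2\alpha+1)}$. Fix finitely many classes, of orders at most $\alpha_0$, a bound for $\lambda$, and $\delta>0$. Take $B$ large and $\epsilon$ small. For each of these classes $\mathcal S(\beta,Q,d)$ and strategies of type $j$, Step 4 gives with probability $1-O(n^{-2})$

$$\|\hat h_\beta-h\|^2\le\big(r_j^\beta(Q)d^{2\beta/(2\beta+1)}+\delta^2\big)\psi_\beta^2,\qquad\|\hat h_\alpha-h\|\le\delta\psi_\alpha\quad(\alpha<\beta).$$

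Let $\hat\beta$ be the largest $\beta'\le\alpha_0$ such that $\|\hat h_{\beta'}-\hat h_\alpha\|\le2\delta\psi_\alpha$ for all $\alpha<\beta'$. Suppose that $r_j^\beta(Q)<\infty$. For large $n$ the true order passes this test on the event above, because $\psi_\beta=o(\psi_\alpha)$. Hence $\hat\beta\ge\beta$ and $\|\hat h_{\hat\beta}-\hat h_\beta\|\le2\delta\psi_\beta$.

Truncate $\hat h_{\hat\beta}$ to $[0,\ln n]$. For large $n$ this does not increase the loss, and the exceptional event contributes $O(n^{-2}\ln^2n)$. Since $\delta$ is arbitrary, (9) can be met on any finite collection of classes with any positive tolerance.

Finally, enumerate the quadruples consisting of an order $\alpha$, a rational $d$, an integer bound for $\lambda$, and a radius $Q$ that is rational or is a jump point of $r^\alpha$. For each $l$ choose an estimator whose normalized risks on the first $l$ quadruples exceed the profile by at most $1/l$ for all $n\ge n_l$, where $n_l\uparrow\infty$. Use it for $n_l\le n<n_{l+1}$. This gives (9) for the listed classes. Any other class is contained in listed classes whose parameters and profile values are arbitrarily close to its own. □

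### Proof of Theorem 3

(a) The lower bound follows from Theorem 1 and (13). The profile $r_0=r_1=C_\alpha Q^{1/(2\alpha+1)}$ is feasible by definition, so Theorem 2 gives the upper bound.

(b) The single scenario $U=0$, $V=|\omega|^\alpha(1-|\omega|^\alpha)_+$ has $R=\alpha/(\pi(\alpha+1))$ and $A=R/(2\alpha+1)$. Hence $C_\alpha\ge P_\alpha$.

For a general family put

$$F_i:=|U_i|^2+V_i=D-2\operatorname{Re}(\bar s^\alpha Z_i)+\omega^{2\alpha}.$$

Taking $\Gamma:=\bar s^\alpha/\max(D,\omega^{2\alpha})$ in (17) gives $R\le\sum_ip_i\langle F_i/\max(D,\omega^{2\alpha})\rangle$. Since $F_i\le(D^{1/2}+|\omega|^\alpha)^2$, for any $\mu>0$ the $i$th integrand is at most

$$\min(4,F_i/\omega^{2\alpha})\le\mu^{-2\alpha}F_i+4(1-|\omega/\mu|^{2\alpha})_+ .$$

If $U_i=0$, the integrand equals

$$V_i/(V_i+\omega^{2\alpha})\le\mu^{-2\alpha}V_i+(1-|\omega/\mu|^\alpha)_+^2 .$$

Integrate, and minimize over $\mu$ separately for each $i$. The two bounds become $C_\alpha^*A_i^{1/(2\alpha+1)}$ and $P_\alpha A_i^{1/(2\alpha+1)}$, as required.

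(c) Since $D\ge|Z_1|^2$, there is an outer function $O$, positive on the positive axis, with $|O|^2=D$ and $O/(1+s)^{\alpha+1}\in H^2$. The functions $\Theta_i:=Z_i/O$ are analytic and bounded by one in the right half-plane. Direct calculation gives

$$R=\Big\langle1-\Big|\sum_ip_i\Theta_i\Big|^2\Big\rangle,\qquad A_i=\|O-s^\alpha\overline{\Theta_i}\|^2+\langle\omega^{2\alpha}(1-|\Theta_i|^2)\rangle. \tag{28}$$

Write $O-s^\alpha\overline{\Theta_i}=F_++F_-$, where $F_+\in H^2$ and $\overline{F_-}\in H^2$. The inverse Fourier transform of

$$q:=O-F_+=s^\alpha\overline{\Theta_i}+F_-$$

is a distribution supported both in $[0,\infty)$ and in $(-\infty,0]$. Hence $q$ is a real polynomial in $s$, and by its growth the degree is at most $\alpha$. It does not depend on $i$, because $O-q\in H^2$.

Let $q_\alpha$ be the coefficient of $s^\alpha$. At real $x\to\infty$ we have $O(x)=q(x)+o(1)$ and $(-x)^\alpha\Theta_i(x)=q(-x)+o(1)$. Since $Z_i(x)/x^\alpha\to1$, we get $q_\alpha^2=1$. Positivity of $O$ gives $q_\alpha=1$.

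Now replace $O$ by $q$, that is, take $Z_i':=q\Theta_i$ and $V_i':=|q|^2(1-|\Theta_i|^2)$. Then $Z_i'-s^\alpha=U_i-F_+\Theta_i\in H^2$. By (28) and the orthogonality of $F_+$ and $F_-$, the risk is unchanged and the energies become

$$A_i'=A_i-\|O-q\|^2. \tag{29}$$

If some $A_i'$ vanishes, then $R=0$ by Step 1 of the previous proof. Otherwise the ratio in (13) has not decreased. □

### Proof of Theorem 4

(a) By the previous proof we may take $Z=(s+\mu)\Theta$ and $D=\omega^2+\mu^2$, where $\varphi:=1-\Theta$ satisfies $s\varphi-\mu\in H^2$. As $\varphi$ is bounded, it belongs to $H^2$. Its real part is nonnegative, so Poisson's formula and monotone convergence give $\langle2\operatorname{Re}\varphi\rangle=\lim_{x\to\infty}x\varphi(x)=\mu$. Thus

$$R=\mu-\Big\|\sum_ip_i\varphi_i\Big\|^2 .$$

We may discard $\mu=0$, and by dilation we may assume $\mu=1$.

Put $F:=s\varphi-1$ and $G:=-2(s+1)F-1$. The integrand of the energy in (28) is

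$$|F|^2+\omega^2(2\operatorname{Re}\varphi-|\varphi|^2)=\operatorname{Re}G .$$

For $x>0$, Cauchy's formula applied to $G/(s+x)\in H^2$ gives $G(x)=2x\langle\operatorname{Re}G/(x^2+\omega^2)\rangle$. Therefore $xG(x)\to2A$, which means that

$$\varphi(x)=\frac1x-\frac1{2x^2}+\frac{1/2-A}{x^3}+o(x^{-3}),\qquad\frac1{\varphi(x)}=x+\frac12+\frac{A-1/4}{x}+o(x^{-1}). \tag{30}$$

The function $1/\varphi-1/2=(1+\Theta)/(2(1-\Theta))$ has a nonnegative real part in the half-plane. Its Herglotz representation and (30) show that $\varphi=\varphi_\nu$ with $|\nu|=A-1/4$. This proves that $C_1$ is at most the right side of (15).

Conversely, let $\nu$ have compact support. Then $\Theta:=1-\varphi_\nu$ is bounded by one, and it has modulus one on the imaginary axis for large $|\omega|$. The function $(s+1)\Theta-s$ is bounded and is $O(1/s)$. We obtain a scenario with $D=\omega^2+1$, whose energy is $1/4+|\nu|$ by (30).

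For general $\nu$, truncate the measure. By the weak-type inequality for the Hilbert transform, the boundary values of $\varphi_\nu$ converge almost everywhere along a subsequence. Fatou's lemma in (28) completes the proof of (15).

(b) For $\nu=a\delta_0$ write $\varphi_a=s/(s^2+s/2+a)$. A residue calculation gives $\|\varphi_a\|=1$ and, for $a\ne a'$,

$$(\varphi_a,\varphi_{a'})=\frac{a+a'}{a+a'+2(a-a')^2}.$$

Take $a=0,\ 3/4,\ 2,\ 9/2$ with weights $2/5,\ 1/5,\ 1/5,\ 1/5$. The numerator in (15) is $0.5306\ldots$ and the denominator is $1.0502\ldots$. Hence $C_1\ge0.505$.

For the upper bound take $g:=1.15/(s+1.7)$. By (14),

$$(g,\varphi_\nu)=1.15\,\varphi_\nu(1.7)\ge\frac{1.15}{2.2+|\nu|/1.7}.$$

Also $\|g\|^2\le0.389$. Therefore

$$1-\Big\|\sum_ip_i\varphi_{\nu_i}\Big\|^2\le\sum_ip_i\big[1+\|g\|^2-2(g,\varphi_{\nu_i})\big]\le\sum_ip_i\Big[1.389-\frac{3.91}{3.74+|\nu_i|}\Big].$$

With $y:=(1/4+|\nu|)^{1/3}$, it remains to check that $(1.389-0.55y)(3.49+y^3)\le3.91$ for $y\ge4^{-1/3}$. The derivative of the left side is $-1.9195+4.167y^2-2.2y^3$. So the maximum is attained at the endpoint or at the larger positive root $y\approx1.513$. The two values are $3.899\ldots$ and $3.872\ldots$. Hence $C_1\le0.55$.

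(c) Take the passive scenario $U_1=0$, $V_1=|\omega|(\pi-|\omega|)_+$. It has $D=\max(\pi|\omega|,\omega^2)$, energy $A_1=\pi^2/6$ and risk $1/2=P_1A_1^{1/3}$.

Let $\operatorname{Ti}(w):=\int_0^wy^{-1}\arctan y\,dy$, which equals $\sum_{l\ge0}(-1)^lw^{2l+1}/(2l+1)^2$ for $|w|\le1$. For $\operatorname{Re}s>0$ set

$$\Theta_1(s):=e^{-\operatorname{Ti}(\pi/s)/\pi}=(s/\pi)^{1/2}e^{-\operatorname{Ti}(s/\pi)/\pi},\qquad O:=s/\Theta_1 .$$

The two expressions show that $|O|^2=D$ on the imaginary axis and that $O-s-1\in H^2$. The function $\varphi_*:=1-\Theta_1$ has $\|\varphi_*\|^2=1/2$ and

$$\varphi_*(x)=x^{-1}-x^{-2}/2+(1/6-\pi^2/9)x^{-3}+O(x^{-4}).$$

By (29) and (30), $\|O-s-1\|^2=\pi^2/6-(1/3+\pi^2/9)$.

For the second scenario take $V_2=0$ and $Z_2:=O(1-\varphi_a)$ with $a=65/16$. It has the same $D$, and by (29) its energy is

$$A_2=\pi^2/18-1/3+1/4+a=4.5274\ldots$$

Give the two scenarios the weights $1-p$ and $p$. Theorem 1 and the assumption on $\hat h$ yield

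$$(1-p)/2+p\,\mathcal R_1(\hat h;1,A_2,d)\ge1-\|(1-p)\varphi_*+p\varphi_a\|^2 .$$

Letting $p\to0$, we get $\mathcal R_1(\hat h;1,A_2,d)\ge3/2-2(\varphi_*,\varphi_a)$.

The function $\varphi_a$ is the transform of $e^{-x/4}(\cos2x-\frac18\sin2x)$, $x>0$. Hence $(\varphi_*,\varphi_a)=\operatorname{Re}\varphi_*(z)+\frac18\operatorname{Im}\varphi_*(z)$ at $z=1/4+2i$. The power series gives $\operatorname{Ti}(z/\pi)\approx0.09379+0.66817i$ and $\varphi_*(z)\approx0.32171-0.37988i$. Thus $(\varphi_*,\varphi_a)<0.2743$. Since $A_2^{1/3}<1.6544$ and $0.9514/1.6544>0.575$, the assertion follows. □

### Proof of Remark 3

Apply Theorems 1 and 2 to a profile that is constant on $(0,Q]$ and infinite beyond $Q$. A family can be replaced by the single scenario $(\sum_ip_iU_i,\,D-|Z_\bullet|^2)$, which has the same risk and has energy $\sum_ip_iA_i$. By dilation, the dealer's constant is therefore the supremum of $R/A^{1/3}$ over single scenarios.

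Maximizing over $V$ at each frequency gives

$$R-A\le\Phi(U):=\langle(1-|Z|)_+^2-|U|^2\rangle ,$$

with equality for $V=|Z|(1-|Z|)_+$. The functional $\Phi$ is concave, because $z\mapsto(1-|z|)_+^2-|z|^2$ is concave. Its gradient is $-2(Z/\min(|Z|,1)-s)$.

Put $D:=\omega^2+\cos^2\theta$ and

$$g(s):=-\frac1{2\pi}\int_{D(y)<1}\frac{\ln D(y)}{s-iy}\,dy .$$

The equation for $\theta$ says that $g(s)=\cos\theta/s+O(s^{-3})$. Thus $(s+\cos\theta)e^{-g(s)}-s$ is bounded and is $O(1/s)$ in both half-planes.

Let $Z$ and $Z_-$ be the boundary values of $(s+\cos\theta)e^{-g}$ from the right and from the left. Then $|Z|=\min(D,D^{1/2})$ and $Z_-=Z/\min(|Z|,1)$. Moreover $Z-s\in H^2$, and $Z_--s$ is orthogonal to $H^2$. So the scenario $(Z-s,\,D-|Z|^2)$ maximizes $R-A$. By dilation it also maximizes $R/A^{1/3}$, and it has $A=R/3$. Finally, $R=\langle(1-D)_+\rangle=2\sin^3\theta/(3\pi)$. □
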